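# On the Limits of Alignment Between Supervised and Self-Supervised Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised contrastive learning (CL) and its negatives-only supervised variant (NSCL) have nearly equal losses when the number of classes $C$ is large. Recent work also bounds the centered kernel alignment (CKA) of their representations, but the bounds become vacuous as training continues. This leaves a basic question: *How much alignment can any analysis guarantee at the end of training?*

We answer it for large batches and convex families of similarity matrices. The worst case depends on the temperature $\tau$ and on $C/r$, where $r$ is the effective rank of the CL representation. For centered embeddings and many classes, we give matching examples and guarantees. At low temperature there are two thresholds. The representations can be exactly orthogonal until $C/r$ reaches order $\tau^{3/2}e^{1/\tau}$, and near-perfect alignment requires $C/r\ge e^{(2-o(1))/\tau}$. The exponent $3/2$ comes from a construction over finite fields. At high temperature the worst-case CKA tends to $\sqrt{(1-\tau r/C)_+}$, so raising the temperature eventually destroys the guarantee. All our examples use label-preserving augmentations and are almost-sure limits of mini-batch SGD under shared randomness.

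## 1 Introduction

Contrastive learning treats every other sample in a batch as a negative, including samples from the anchor's class. Removing those samples gives a supervised objective, NSCL. Luthra, Yang and Galanti (2025) proved that the two losses differ by $O(1/C)$. Luthra, Mishra and Galanti (2025), henceforth LMG, then compared the learned representations. Their lower bounds on CKA improve with the number of classes and with the temperature.

These bounds contain a factor exponential in the cumulative step size, and LMG ask for sharper ones. Their experiments show alignment declining over long runs, so the loss of the guarantee may not be an artifact of the proof. We therefore ask:

> **How many classes does it take to force CL and NSCL to end at aligned representations?**

We study a favorable setting, in which the achievable similarity matrices form a convex set and both methods reach global minimizers. Any misalignment is then due to the objectives themselves.

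**Our contributions.** Let $r$ be the effective rank of the CL representation.

- **An exact curve at high temperature.** We bound the similarity drift with no dependence on training time. The resulting CKA bound is exact as $\tau\to\infty$, where the required number of classes is of order $\tau r$ (Thm. 1).
- **The threshold for any alignment.** For $\tau\le1$, CKA can be zero until $C$ has order $\tau^{3/2}e^{1/\tau}r$. We prove that this order is sharp and find the rate at which alignment appears beyond it (Thm. 2).
- **The threshold for near-perfect alignment.** We determine the worst-case value of $1-\mathrm{CKA}$ up to absolute constants at every temperature (Thm. 3). A factor $e^{2/\tau}$ is unavoidable.
- **Realization by SGD.** Every example is reached by coupled SGD on a smooth encoder (Prop. 1), so the examples limit any improvement of the LMG guarantees for long runs.

## 2 Related Work

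The closest work is LMG. They bound similarity drift for a surrogate that descends directly on the similarity matrix, and weight drift under smoothness assumptions. Both bounds diverge with the cumulative step size, and no matching examples are given. One could instead combine the loss gap of Luthra, Yang and Galanti (2025) with a worst-case curvature bound. In our setting, that argument requires $C\gtrsim\tau^2e^{4/\tau}r$, which is the wrong order at both ends of the temperature range. We know of no earlier sharp bound on CL–NSCL alignment at convergence.

Same-class negatives were studied by Arora et al. (2019) and Chuang et al. (2020), and the large-batch limit by Wang and Isola (2020). Robinson et al. (2021) and Saunshi et al. (2022) showed that the contrastive loss alone need not determine which features are learned. Their examples compare encoders with equal or similar loss. In a convex family the centered CL solution is unique, so this source of ambiguity is absent. The insensitivity of CKA to low-variance directions, which appears in Thm. 1, was documented by Ding et al. (2021).

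The argument behind the exponent $3/2$ has a precedent in spectral graph theory. Räty, Sudakov and Tomon (2023) and Zhang (2024) control negative eigenvalues through a nonnegative third moment, and generalized quadrangles show that such control is tight (Elphick and Linz, 2024). We apply that idea to the entries of a similarity matrix. Our examples use affine parts of elliptic quadrics, whose character sums are classical (Calderbank and Kantor, 1986).

## 3 Problem Setup

A *problem* consists of a finite set $S$ of $N$ inputs, balanced labels $y_i\in[C]$ with $C\ge2$, and an augmentation kernel $\alpha$ on $S$ that preserves the uniform distribution. Thus $S$ contains all views. Throughout, $i,j$ are independent and uniform on $S$, and $i'\sim\alpha(i)$. We put $\beta=1/\tau$ and $s_{ij}=\mathbf 1\{y_i=y_j\}$. Matrix inner products are normalized:
$$\langle X,Y\rangle=\mathbb E[X_{ij}Y_{ij}],\qquad \|X\|=\|X\|_F/N .$$

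An encoder $f$ assigns a unit vector $f_i$ to each input. It is *centered* if $\mathbb Ef_i=0$. The similarity matrices of encoders $f$ and $g$ are always written $a_{ij}=f_i^\top f_j$ and $b_{ij}=g_i^\top g_j$. With $H=I-\frac1N\mathbf 1\mathbf 1^\top$, linear CKA (Kornblith et al., 2019) and the effective rank are
$$\mathrm{CKA}(f,g)=\frac{\langle HaH,HbH\rangle}{\|HaH\|\,\|HbH\|},\qquad r(f)=\frac1{\|HaH\|^2}.$$
Both are defined for nonconstant encoders. In the notation of LMG's Corollary 1, $r(f)=N^2/\|K^{\mathrm{CL}}\|_F^2$. If $f$ is centered with covariance $\Lambda$, then $HaH=a$ and $r(f)=(\operatorname{tr}\Lambda)^2/\operatorname{tr}\Lambda^2$, which is at most the embedding dimension.

**Losses.** A batch consists of $B$ independent pairs $(i,i')$. The CL denominator of an anchor contains the other $2B-1$ views. Its NSCL denominator contains the views with a different label, and an anchor with no such view contributes zero. After subtracting $\log 2B$, the losses converge as $B\to\infty$ to
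$$L^{\mathrm{CL}}(a)=-\beta\,\mathbb Ea_{ii'}+\mathbb E_i\log\mathbb E_j\,e^{\beta a_{ij}},$$
$$L^{\mathrm{NSCL}}(a)=-\beta\,\mathbb Ea_{ii'}+\mathbb E_i\log\mathbb E_j\,(1-s_{ij})e^{\beta a_{ij}} .$$

**Converged pairs.** The concatenation $(\sqrt{1-\lambda}\,f,\sqrt\lambda\,g)$ has similarity matrix $(1-\lambda)a+\lambda b$. We call $(f,g)$ *settled* if, along this segment, $L^{\mathrm{CL}}$ is minimized at $a$ and $L^{\mathrm{NSCL}}$ is minimized at $b$. In words, neither model gains by mixing in the other's features. The pair is *strictly settled* if the two corresponding endpoint derivatives are also nonzero.

Minimizers over any convex family of similarity matrices form a settled pair. Examples include free embeddings in dimension at least $N$, diagonal linear encoders on $\pm1$ inputs, and trainable weightings of any collection of unit-norm feature blocks.

Some such assumption is needed. Take $S=[C]\times\{\pm1\}$ with $C$ even and no augmentation. Allow only $f(y,\sigma)=\sigma$ and $g(y,\sigma)=(-1)^y$. Then $f$ minimizes CL, $g$ minimizes NSCL, and their CKA is zero although $r(f)=1$.

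**The best possible guarantee.** For $\gamma>0$, define
$$A_C(\gamma,\tau)=\inf\bigl\{\mathrm{CKA}(f,g):\ (f,g)\text{ settled and centered},\ C/r(f)\ge\gamma\bigr\},$$
where the infimum also ranges over all problems with $C$ classes. A statement about $A=A(\gamma,\tau)$ is asserted for both $\liminf_{C\to\infty}A_C$ and $\limsup_{C\to\infty}A_C$. The symbol $\asymp$ hides only absolute constants.

## 4 Theory

Upper bounds on $A$ are examples, and lower bounds are guarantees. Every example below is strictly settled and has a label-preserving augmentation kernel.

### 4.1 Alignment at convergence

**Theorem 1 (Drift and the high-temperature curve).** *Let $\Gamma=e^{2/\tau}(4e^{4/\tau}-3)$.*

*(a) Every settled pair, centered or not, satisfies*
$$\|H(a-b)H\|^2\le\frac{\Gamma\tau}{C-1},\qquad \mathrm{CKA}(f,g)^2\ge1-\frac{\Gamma\tau\,r(f)}{C-1}.$$

*(b) For all $\gamma,\tau>0$,*
$$(1-\Gamma\tau/\gamma)_+\le A^2\le(1-\tau/\gamma)_+ .$$
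*If $\gamma<\tau$, then $A_C=0$ for all large $C$. In the examples, $f$ is independent of the label, while the nearest-class-center classifier on $g$ makes no errors.*

Since $\Gamma\to1$ as $\tau\to\infty$, part (b) gives the exact limiting curve. Taking $\gamma$ large also shows that CKA can be arbitrarily close to one while CL is at chance and NSCL is perfect.

At low temperature the two sides of (b) are far apart. The next two theorems close the gap. Put
$$\kappa(\tau)=\tau e^{1/\tau}\min\{1,\sqrt\tau\}.$$

**Theorem 2 (Threshold for any alignment).** *Let $\gamma,\tau>0$ and $L=\log(\gamma/\kappa(\tau))$.*

*(a) If $L\le-11$, then $A_C=0$ for all large $C$.*

*(b) If $L\ge11$, then*
$$\tfrac16\min\{1,\sqrt{\tau L}\}\le A\le\min\{1,23\sqrt{\tau L}\}.$$

**Theorem 3 (Distance from perfect alignment).** *For all $\gamma,\tau>0$,*
$$1-A\asymp\min\left\{1,\ \tau^2\log^2\left(1+\sqrt{\frac{e^{2/\tau}-1}{\gamma}}\right)\right\}.$$

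Substituting $\gamma=e^{\theta/\tau}$ gives three phases.

**Corollary 1 (Low-temperature phases).** *Fix $\theta>0$, let $\gamma=e^{\theta/\tau}$, and let $A_*$ be any limit point of $A$ as $\tau\to0$. Then:*

| Range | Worst-case alignment |
|---|---|
| $\theta\le1$ | $A_*=0$ |
| $1<\theta<2$ | $A_*\asymp\sqrt{\theta-1}$ and $1-A_*\asymp(2-\theta)^2$ |
| $\theta\ge2$ | $A_*=1$ |

For fixed $\gamma$, Thm. 2 gives $A=0$ at both very low and very high temperatures. The monotone benefit of temperature in the fixed-horizon bounds therefore does not persist at convergence. This is compatible with the experiments of LMG, which use $\tau\le1$.

### 4.2 From settled pairs to coupled SGD

**Proposition 1 (Realization).** *Let $(f,g)$ be strictly settled, and let $F_w=(\cos w\,f,\ \sin w\,g)$ with $w\in\mathbb R$. There are $B_0,\eta_0>0$ with the following property. Run SGD on the two batch losses with $B\ge B_0$, a constant step size $0<\eta\le\eta_0$, shared batches, and a shared initialization in $(0,\pi/2)$. Then, almost surely, the CL similarities converge to $a$ and the NSCL similarities converge to $b$.*

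The similarities of $F_w$ are $a+(b-a)\sin^2w$. Hence the smoothness and bounded-gradient assumptions of LMG hold with constants depending only on $\tau$. A long-run guarantee that covers smooth encoders and all large batches cannot exceed the values in our examples.

The examples also apply to representational similarity analysis (RSA), the Pearson correlation of off-diagonal similarities. Replicating every input changes neither the limiting losses, nor $r$, nor CKA. For centered encoders, RSA tends to CKA as the number of copies grows.

**Proof idea.** For large $C$, being settled reduces to a comparison between a gain and a cost (Lem. 2):
$$G=\mathbb E\bigl[s\,e^{\beta a}(b-a)\bigr],\qquad J=\mathbb E\bigl[(1-s)(e^{\beta b}-e^{\beta a})(b-a)\bigr].$$
Up to lower-order terms, $J\le G$ is necessary, and in our constructions $J<G$ is sufficient. The gain is at most $\tau e^{\beta-1}/C$. At low temperature, half of the data can collect a constant fraction of this amount. The other half can then spend it on any distortion (Lem. 3).

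It remains to find the cheapest distortions. Small ones are cheapest near similarity $-1$, where they are discounted by $e^{-\beta}$. This gives the factor $e^{2/\tau}$. For orthogonality, it is cheapest to place most of the Frobenius norm on entries near $-\sqrt\tau$. Quadrics over finite fields achieve this (Lem. 4), and the inequality $\mathbb Ea_{ij}^3\ge0$ shows that nothing does better (Lem. 5).

## 5 Conclusions, Limitations and Future Work

**Conclusions.** At convergence, many classes force CL and NSCL to align only when they sufficiently outnumber the effective rank. The required ratio is linear in $\tau$ at high temperature. At low temperature, nonzero and near-perfect alignment have different exponential thresholds.

**Limitations.** The results concern the worst case and do not describe intermediate training times. The sharp guarantees assume centered embeddings and the large-batch losses, and they take $C\to\infty$ with $\gamma,\tau$ fixed. The examples have ambient dimension larger than their effective rank. We have not optimized the constants.

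**Future directions.** It remains to find the thresholds at a fixed batch size, and under a bound on the exact rank of both representations.

## Appendix A: Technical Tools and Proofs

### A.1 Notation and basic softmax facts

Products and functions of matrices inside an expectation are entrywise. Put $D=b-a$, so $|D_{ij}|\le2$. Define the softmax densities
$$P(a)_{ij}=\frac{e^{\beta a_{ij}}}{\mathbb E_ke^{\beta a_{ik}}},\qquad Q(a)_{ij}=\frac{(1-s_{ij})e^{\beta a_{ij}}}{\mathbb E_k(1-s_{ik})e^{\beta a_{ik}}}.$$
The *slope* of an augmentation kernel is $c(\alpha)=\mathbb ED_{ii'}$. It is affine in $\alpha$. We also write
$$W(x,y)=(e^{\beta y}-e^{\beta x})(y-x)\ge0 .$$
We will use the identities $\langle a,b\rangle=\|\mathbb Ef_ig_i^\top\|_F^2\ge0$ and $\mathbb Ea_{ij}^3=\|\mathbb Ef_i^{\otimes3}\|_2^2\ge0$.

**Lemma 1 (First-order conditions).** *A pair is settled if and only if*
$$\langle Q(b),D\rangle\le c(\alpha)\le\langle P(a),D\rangle .$$
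*It is strictly settled if and only if both inequalities are strict.*

*Proof.* Both losses are convex along $a+\lambda D$. Their derivatives are
$$\beta\bigl(\langle P(a+\lambda D),D\rangle-c(\alpha)\bigr)\quad\text{and}\quad\beta\bigl(\langle Q(a+\lambda D),D\rangle-c(\alpha)\bigr).\tag{1}$$
The first must be nonnegative at $\lambda=0$, and the second nonpositive at $\lambda=1$. ∎

### A.2 Convergence of coupled SGD

*Proof of Proposition 1.* By strictness and convexity, there is $m>0$ such that on all of $[0,1]$ the first derivative in (1) is at least $2m$ and the second is at most $-2m$.

Let $\xi$ be the $\lambda$-derivative of either batch loss. An anchor contributes $\beta$ times the difference between a softmax average of entries of $D$ and $D_{ii'}$. Hence $|\xi|\le4\beta$.

Given the anchor, its softmax average is a ratio of two batch means of bounded independent terms, apart from the $O(1/B)$ contribution of its own pair. The limiting denominator is at least $e^{-\beta}/2$, and the ratio is bounded by $2$ in absolute value. By Chebyshev's inequality, $\mathbb E\xi$ converges to (1) uniformly in $\lambda$. So for large $B$ we have $\mathbb E\xi\ge m$ for CL and $\mathbb E\xi\le-m$ for NSCL.

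Since $\lambda=\sin^2w$, the update is $w_{t+1}=w_t-\eta\xi_t\sin2w_t$. Let $\eta\le\tau/16$. Between $w_t$ and $w_{t+1}$, the ratio $\sin2w/\sin2w_t$ lies in $[1-8\beta\eta,1+8\beta\eta]$. In particular, the iterates stay in $(0,\pi/2)$.

The derivative of $\log\tan w$ is $2/\sin2w$. By the mean value theorem, $Y_t=\log\tan w_t$ satisfies
$$Y_{t+1}-Y_t=-2\eta\xi_t+O(\beta^2\eta^2).$$
For small $\eta$, these bounded increments have conditional mean at most $-\eta m$ for CL and at least $\eta m$ for NSCL. The strong law for bounded martingale differences gives $Y_t\to-\infty$ and $Y_t\to+\infty$, respectively. Thus $w_t^{\mathrm{CL}}\to0$ and $w_t^{\mathrm{NSCL}}\to\pi/2$. ∎

### A.3 The drift bound

*Proof of Theorem 1(a).* Let $X=P(b)-Q(b)$. By Lem. 1,
$$\langle P(b)-P(a),D\rangle\le\langle X,D\rangle.\tag{2}$$
The left side equals
$$\beta\int_0^1\mathbb E_i\operatorname{Var}_{j\sim P(a+\lambda D)_i}(D_{ij})\,d\lambda .$$
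Each of these densities is at least $e^{-2\beta}$, so each variance is at least $e^{-2\beta}$ times the uniform variance. The left side of (2) is therefore at least $\beta e^{-2\beta}\|DH\|^2\ge\beta e^{-2\beta}\|HDH\|^2$.

For the right side, let $X^0=(Cs-1)/(C-1)$ entrywise, and let $m_i=\mathbb E_js_{ij}P(b)_{ij}$. On same-class pairs, $X_{ij}=P(b)_{ij}$. On other pairs, $X_{ij}=-m_iQ(b)_{ij}$. The numbers $P(b)_{ij}$ and $Cm_i$ lie in $[e^{-2\beta},e^{2\beta}]$, as does $\frac{C-1}CQ(b)_{ij}$ on different-class pairs. Hence $|X-X^0|\le(e^{4\beta}-1)|X^0|$ entrywise.

We have $\mathbb E|X^0|=2/C$. Also, $(C-1)\langle X^0,a\rangle$ is the total variance of the class means of $f$, so it lies in $[0,1]$. The same holds for $b$. Thus
$$\langle X,D\rangle\le\frac1{C-1}+\frac{4(e^{4\beta}-1)}C\le\frac{4e^{4\beta}-3}{C-1},$$
which proves the drift bound.

The distance from $HaH$ to the line spanned by $HbH$ is $\|HaH\|\sqrt{1-\mathrm{CKA}^2}$. It is at most $\|HDH\|$, which gives the CKA bound. ∎

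### A.4 Gain and cost with many classes

From here on, $O(\cdot)$ and $o(\cdot)$ refer to $C\to\infty$ with $\gamma$, $\tau$ and the parameters of the construction fixed. Recall that $G=\mathbb E[se^{\beta a}D]$ and $J=\mathbb E[(1-s)W(a,b)]$.

**Lemma 2 (Gain against cost).** *Consider a sequence of centered pairs with $C\to\infty$ and $\|a\|^2+\|b\|^2=O(1/C)$.*

*(a) If the pairs are settled, then $J\le\tau e^\beta/(2C)$ for large $C$.*

*(b) Suppose that $\liminf C(G-J)>0$, and that there are augmentation kernels $\alpha_\pm$ with $C\,c(\alpha_\pm)\to\pm\infty$. Then for large $C$, a mixture of $\alpha_+$ and $\alpha_-$ makes the pair strictly settled.*

*Proof.* With $\Lambda=\mathbb Ef_jf_j^\top$, every row satisfies
$$\mathbb E_ja_{ij}^2=f_i^\top\Lambda f_i\le\|\Lambda\|_F=\|a\|=o(1).$$
The same holds for $b$. So the normalizers $Z_i$ of $P(a)$ and $Z_i^-$ of $Q(b)$ tend to $1$ uniformly in $i$. The rows of $D$ have mean zero, so
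$$\langle P(a),D\rangle=\mathbb E\frac{(e^{\beta a}-1)D}{Z_i},\qquad\langle Q(b),D\rangle=\mathbb E\frac{((1-s)e^{\beta b}-1)D}{Z_i^-}.$$
By Cauchy–Schwarz and $\mathbb Es=1/C$, both numerators have expected absolute value $O(1/C)$. Both inner products are therefore $O(1/C)$, and replacing the normalizers by $1$ changes them by $o(1/C)$. Subtracting gives
$$\langle P(a),D\rangle-\langle Q(b),D\rangle=G-J+o(1/C).$$

For (a), the left side is nonnegative by Lem. 1. Moreover,
$$e^{\beta a}(b-a)\le\max_{x\in\mathbb R}e^{\beta x}(1-x)=\tau e^{\beta-1},$$
so $G\le\tau e^{\beta-1}/C$. The claim follows because $1/e<1/2$.

For (b), the interval in Lem. 1 has nonempty interior and endpoints of size $O(1/C)$. It eventually lies between $c(\alpha_-)$ and $c(\alpha_+)$, so some mixture has its slope in the interior. ∎

**Reduction for the guarantees.** To bound $\liminf A_C$ from below, take admissible pairs with $C\to\infty$ whose CKA tends to it. If $C\|a\|^2$ is unbounded, Thm. 1(a) shows that this limit is $1$. Otherwise, Thm. 1(a) gives $\|b\|^2=O(1/C)$, and Lem. 2(a) applies. In proving the guarantees we may therefore assume
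$$J\le\frac{\tau e^\beta}{2C},\qquad\frac1C\le\frac{\|a\|^2}\gamma.\tag{3}$$

### A.5 The high-temperature example

A regular simplex with $n$ vertices consists of centered unit vectors with pairwise inner products $-1/(n-1)$. Its similarity matrix has squared norm $1/(n-1)$. In this subsection and the next, $n=C^2$ and $(v_\ell)_{\ell\in[n]}$ is such a simplex.

*Proof of Theorem 1(b).* The lower bound follows from part (a). For the upper bound, fix $\lambda_1\ge0$ and $\lambda_2>0$ with
$$(1-\lambda_1)^2+\lambda_2^2<\tau/\gamma.\tag{4}$$
Let $x=\sqrt{\gamma/C}$, and let $(u_y)_{y\in[C]}$ be a regular simplex. The inputs are $(y,\sigma,\sigma',\ell)\in[C]\times\{\pm1\}^2\times[n]$, with label $y$. For large $C$, define
$$f=\bigl(\sqrt x\,\sigma,\ \sqrt{1-x}\,v_\ell\bigr),\qquad g=\bigl(\sqrt{\lambda_1x}\,\sigma,\ \sqrt{\lambda_2x}\,\sigma',\ \sqrt{1-(\lambda_1+\lambda_2)x}\,u_y\bigr).$$
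Both encoders are centered, and $\|a\|^2+\|b\|^2=O(1/C)$. Also
$$\|a\|^2\ge x^2=\gamma/C,\qquad\|b\|^2\ge(\lambda_1^2+\lambda_2^2)x^2,\qquad\langle a,b\rangle=\lambda_1x^2 .$$
Thus $C/r(f)\ge\gamma$ and $\mathrm{CKA}\le\lambda_1/\sqrt{\lambda_1^2+\lambda_2^2}$.

Pairs sharing $\ell$ have probability $C^{-2}$ and can be ignored in $G$ and $J$. On the remaining same-class pairs, $a=o(1)$ and $b=1-o(1)$, so $CG\to1$. On the remaining different-class pairs, $a,b=o(1)$, so $W(a,b)=(\beta+o(1))D^2$. There we have
$$D_{ij}=x\bigl[(\lambda_1-1)\sigma_i\sigma_j+\lambda_2\sigma_i'\sigma_j'\bigr]+O(1/C).$$
Hence $CJ\to\beta\gamma\bigl((1-\lambda_1)^2+\lambda_2^2\bigr)$, which is less than $1$ by (4).

Resampling $\ell$ uniformly has slope $1-x$. Resampling $\sigma'$ has slope $-\lambda_2x$. Both preserve labels, and $Cx\to\infty$. By Lem. 2(b), a mixture makes the pair strictly settled.

For $0<\rho<\min\{1,\tau/\gamma\}$, take $\lambda_1=1-\rho$ and $\lambda_2=\sqrt{\rho(1-\rho)}$. The left side of (4) equals $\rho$, and $\mathrm{CKA}^2\le1-\rho$. Letting $\rho$ increase proves the upper bound. If $\gamma<\tau$, then $\lambda_1=0$ and a small $\lambda_2$ satisfy (4), which gives CKA zero.

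Finally, $f$ does not involve $y$. The class means of $g$ are a common positive multiple of $(0,0,u_y)$, so every point is closest to its own class mean. ∎

### A.6 Turning a cheap distortion into a settled pair

For centered encoders $f^\circ,g^\circ$ on a finite unlabeled set $V$, define
$$\operatorname{cost}(f^\circ,g^\circ)=\frac{\mathbb E\,W(a^\circ,b^\circ)}{\|a^\circ\|^2}.$$

**Lemma 3 (Transfer).** *Let $\tau\le1/10$, and suppose that*
$$\operatorname{cost}(f^\circ,g^\circ)\le\frac{\tau e^\beta}{30\gamma}.$$
*Then $A_C(\gamma,\tau)\le\mathrm{CKA}(f^\circ,g^\circ)$ for all large $C$. The bound is witnessed by a strictly settled pair with label-preserving augmentations.*

*Proof.* **Class codes.** Let $k=\lfloor C/5\rfloor$. Choose disjoint $k$-subsets $\Omega,\Omega'$ of $\{1,\dots,\lfloor(C-1)/2\rfloor\}$ uniformly at random. Put
$$u_y=k^{-1/2}\bigl(\cos(2\pi\omega y/C),\ \sin(2\pi\omega y/C)\bigr)_{\omega\in\Omega},$$
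and define $u'_y$ from $\Omega'$ in the same way. By Fourier orthogonality, both codes are centered unit vectors with covariance $I/(2k)$, and $\mathbb Eu_y{u'_y}^{\top}=0$.

For $y\ne y'$, the inner product $u_y^\top u_{y'}$ is the mean of $k$ cosines sampled without replacement from a list with mean $O(1/C)$. For a list in $[-1,1]$, such a sample mean deviates from the list mean by more than $\epsilon$ with probability at most $2e^{-k\epsilon^2/2}$ (Hoeffding, 1963). By a union bound, we can fix $\Omega,\Omega'$ so that all off-diagonal inner products within each code are $O(\sqrt{\log C/C})$.

**The pair.** Let $M=\lfloor C\|a^\circ\|^2/(4\gamma)\rfloor$. The inputs are
$$(y,h,\ell,\ell',m,z)\in[C]\times\{0,1\}\times[n]^2\times[M]\times V,$$
with label $y$. On the half $h=0$, set
$$f=\bigl(\sqrt{1-\tau}\,u_y,\ \sqrt\tau\,v_\ell\bigr),\qquad g=\bigl(\sqrt{1-\tau/2}\,u'_y,\ \sqrt{\tau/2}\,v_{\ell'}\bigr).$$
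On the half $h=1$, set $f=\mathbf e_m\otimes f^\circ(z)$ and $g=\mathbf e_m\otimes g^\circ(z)$, where $\mathbf e_m$ is a standard basis vector. The two halves use orthogonal coordinates.

Both encoders are centered, and $\|a\|^2+\|b\|^2=O(1/C)$. The first half contributes nothing to $\langle a,b\rangle$. The second half contributes $1/(4M)$ times the corresponding quantity on $V$ to each of $\langle a,b\rangle$, $\|a\|^2$ and $\|b\|^2$. Consequently,
$$\|a\|^2\ge\gamma/C,\qquad\mathrm{CKA}(f,g)\le\mathrm{CKA}(f^\circ,g^\circ).$$

**Gain and cost.** Pairs sharing $\ell$ or $\ell'$ have probability $O(C^{-2})$ and can be ignored. Pairs from different halves have $D=0$.

Same-class pairs in the first half have probability $1/(4C)$. They satisfy $a=1-\tau+o(1)$ and $D=\tau/2+o(1)$. Same-class pairs in the second half have $D=0$ unless they share $m$, so they contribute $O(1/(CM))$. Therefore $CG\to\tau e^\beta/(8e)$.

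Different-class pairs in the first half have $a,b=o(1)$. Conditional on both inputs lying in that half, $\mathbb ED^2\le1/k+O(1/n)=(5+o(1))/C$. These pairs contribute at most $5\beta/4+o(1)$ to $CJ$. The second half contributes at most
$$\frac C{4M}\,\mathbb EW(a^\circ,b^\circ)=\gamma\operatorname{cost}(f^\circ,g^\circ)+o(1).$$
It follows that
$$\liminf C(G-J)\ge\tau e^\beta\Bigl(\frac1{8e}-\frac1{30}\Bigr)-\frac{5\beta}4>\frac{\tau e^\beta}{80}-\frac{5\beta}4>0,$$
because $e^\beta>100\beta^2$ for $\beta\ge10$.

Resampling $\ell$ has slope $\tau/2$, and resampling $\ell'$ has slope $-\tau/4$. Both preserve labels. Lem. 2(b) completes the proof. ∎

### A.7 The first threshold

**Lemma 4 (Quadric pairs).** *For every odd prime $q$ and every $\epsilon\in[0,1/2]$, there are centered encoders with*
$$\mathrm{CKA}(f^\circ,g^\circ)\le4\epsilon,\qquad\operatorname{cost}(f^\circ,g^\circ)\le4q\exp\Bigl(\frac{\beta(1-\epsilon q)}{q(q-1)}\Bigr).$$

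*Proof.* Fix a nonsquare $\nu\in\mathbb F_q$, and let $\mathrm{Nm}(x)=x_1^2-\nu x_2^2$ on $\mathbb F_q^2$. This is the norm map of $\mathbb F_{q^2}$, so it takes the value zero once and each nonzero value $q+1$ times. For $j\in\{0,1\}$, let
$$\Omega_j=\bigl\{\lambda\,(1,x_1,x_2,\mathrm{Nm}(x)+j):\ \lambda\in\mathbb F_q^\times,\ x\in\mathbb F_q^2\bigr\}.$$
These subsets of $V=\mathbb F_q^4$ are disjoint, closed under negation, and avoid zero. Each has size $R=q^2(q-1)$. Put
$$k_j(z)=\frac1R\sum_{\omega\in\Omega_j}e^{2\pi\mathrm i\,\omega\cdot z/q}.$$
The matrices $k_j(z-z')$ are real and positive semidefinite, with unit diagonal and zero row sums. They are therefore similarity matrices of centered encoders. Orthogonality of characters gives $\|k_j\|^2=1/R$ and $\langle k_0,k_1\rangle=0$.

Take
$$a^\circ=(1-\epsilon)k_0+\epsilon k_1,\qquad b^\circ=\epsilon k_0+(1-\epsilon)k_1.$$
Then $\|a^\circ\|^2=\|b^\circ\|^2\ge1/(2R)$ and $\langle a^\circ,b^\circ\rangle\le2\epsilon/R$, which proves the CKA bound.

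Summing over $\lambda$ gives $k_j(z)=(m_j(z)-q)/(q(q-1))$, where $m_j(z)$ counts the solutions $x$ of
$$z_0+z_1x_1+z_2x_2+z_3(\mathrm{Nm}(x)+j)=0 .$$
If $z_3=0$, then $m_0=m_1$. If $z_3\ne0$, complete the square. For fixed $(z_1,z_2,z_3)$, we get $m_j=1$ for exactly one value of $z_0$, and $m_j=q+1$ for all others. The exceptional values for $j=0$ and $j=1$ differ by $z_3$.

Thus $k_0$ and $k_1$ differ at exactly $2R$ points. At each of them, one equals $-1/q$ and the other equals $1/(q(q-1))$. At these points,
$$|a^\circ-b^\circ|\le\frac1{q-1},\qquad\max\{a^\circ,b^\circ\}=\mu:=\frac{1-\epsilon q}{q(q-1)}.$$
Therefore
$$\mathbb EW(a^\circ,b^\circ)\le\frac{2R}{q^4}\cdot\frac{e^{\beta\mu}}{q-1}=\frac{2e^{\beta\mu}}{q^2}.$$
Dividing by $\|a^\circ\|^2\ge1/(2R)$ proves the cost bound. ∎

For $t\in(0,1]$, let $\phi_t(x)=\max\{x,-t\}$. The derivative of $e^{\beta x}$ is positive everywhere and at least $\beta e^{-\beta t}$ on $[-t,\infty)$. Hence
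$$\tau e^{\beta t}\,W(x,y)\ge(\phi_t(y)-\phi_t(x))(y-x)\ge(\phi_t(y)-\phi_t(x))^2.\tag{5}$$

**Lemma 5 (A cubic inequality).** *For $x,y\in[-1,1]$ and $t\in(0,1]$,*
$$xy+\tau e^{\beta t}\,W(x,y)\ge\tfrac14\bigl[\sqrt t\,(x^2+y^2)+x^3+y^3\bigr].$$

*Proof.* Write $\phi=\phi_t$. We first show that
$$xy+(\phi(y)-\phi(x))(y-x)\ge\tfrac12\bigl(x\phi(x)+y\phi(y)\bigr).$$
By symmetry there are three cases.

- If $x,y\ge-t$, the difference of the two sides is $\frac12(x-y)^2$.
- If $x,y<-t$, the claim is $|x||y|\ge t(|x|+|y|)/2$, which holds because $|x|,|y|>t$.
- If $x<-t\le y$, the difference is $\frac12y^2+ty+\frac12t|x|\ge\frac12(y+t)^2$.

Next, $x\phi(x)\ge\frac12(\sqrt t\,x^2+x^3)$. For $x\ge-t$, this follows from $\sqrt t+x\le2$. For $x<-t$, we have $x\phi(x)=t|x|$, while
$$\sqrt t\,x^2+x^3=|x|\bigl(\sqrt t\,|x|-x^2\bigr)\le t|x|/4 .$$
Combining these two inequalities with (5) proves the lemma. ∎

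*Proof of Theorem 2.* When $\tau\le1/10$, the cost allowed by Lem. 3 is
$$\frac{\tau e^\beta}{30\gamma}=\frac{\sqrt\beta\,e^{-L}}{30}.\tag{6}$$

**Part (a).** If $\tau\ge1/10$, then $\kappa(\tau)\le e^{10}\tau$. So $\gamma<\tau$, and Thm. 1(b) applies. If $\tau<1/10$, Bertrand's postulate gives a prime $q\in(2\sqrt\beta,4\sqrt\beta]$. Then $q(q-1)\ge\beta$, and Lem. 4 with $\epsilon=0$ gives CKA zero at cost at most $16e\sqrt\beta$. This is below (6) because $480e<e^{11}$. Lem. 3 gives $A_C=0$ for large $C$.

**Part (b), the example.** Let $x=\sqrt{\beta/(2L)}$. If $x<8$, then $23\sqrt{\tau L}>1$ and there is nothing to prove. Otherwise $\tau<1/10$, and there is a prime $q\in(x/2,x]$, necessarily at least $5$. Apply Lem. 4 with $\epsilon=2/q$. The cost is at most
$$4qe^{-\beta/q^2}\le4\sqrt\beta\,e^{-2L},$$
which is below (6) because $e^L>120$. Lem. 3 gives $A\le8/q\le16/x\le23\sqrt{\tau L}$.

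**Part (b), the guarantee.** If $\tau\ge1$, then $\Gamma\le1600$ and $\gamma\ge e^{11}\tau$, so Thm. 1(b) gives $A\ge1/2$.

Let $\tau\le1$, and put $t=\min\{1,\tau L/2\}\ge\tau$. Apply Lem. 5 to $(a_{ij},b_{ij})$ on different-class pairs. On same-class pairs, the right side of that lemma exceeds $a_{ij}b_{ij}$ by at most $2$. Taking expectations and dropping the nonnegative third moments gives
$$\langle a,b\rangle+\tau e^{\beta t}J+\frac2C\ge\frac{\sqrt t}4\bigl(\|a\|^2+\|b\|^2\bigr).$$
Now use (3), together with $e^{\beta t}\le e^{L/2}$ and $\tau^2e^\beta\ge e^2/4>1$:
$$\tau e^{\beta t}J+\frac2C\le\frac{e^{L/2}\tau^2e^\beta}C\le\sqrt\tau\,e^{-L/2}\|a\|^2\le\frac{\sqrt t}8\|a\|^2 .$$
Hence
$$\langle a,b\rangle\ge\frac{\sqrt t}8\bigl(\|a\|^2+\|b\|^2\bigr)\ge\frac{\sqrt t}4\|a\|\|b\|.$$
So $A\ge\sqrt t/4\ge\frac16\min\{1,\sqrt{\tau L}\}$. ∎

### A.8 The second threshold

*Proof of Theorem 3.* First let $\tau\ge1/10$. Then $\Gamma$ is bounded by an absolute constant, and Thm. 1(b) gives $1-A\asymp\min\{1,\tau/\gamma\}$. Put $u=\sqrt{(e^{2\beta}-1)/\gamma}$, so that $\tau^2u^2\asymp\tau/\gamma$. If $u\le1$, then $\log(1+u)\asymp u$. If $u>1$, then both $\tau^2\log^2(1+u)$ and $\tau/\gamma$ exceed a positive absolute constant. The theorem follows in either case.

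Now let $\tau<1/10$. Replacing $e^{2\beta}-1$ by $e^{2\beta}$ changes the claimed expression by a bounded factor. Redefine $u=e^\beta/\sqrt\gamma$, and put $\delta=\tau\log(1+u)$. We prove
$$\tfrac1{144}\min\{1,\delta^2\}\le1-A\le37\delta^2 .$$

**The example.** Let $h=\min\{1,\delta/6\}$ and $t=1-h$. Take unit vectors $p,p'$ with $p^\top p'=t$. On four points, define the centered encoders
$$f^\circ=(p,-p,-p',p'),\qquad g^\circ=(p,-p',-p,p').$$
In every row, the pair $(a^\circ,b^\circ)$ takes the four values $(1,1)$, $(-1,-t)$, $(-t,-1)$ and $(t,t)$. Thus
$$1-\mathrm{CKA}(f^\circ,g^\circ)=\frac{h^2}{2(1+t^2)}\ge\frac{h^2}4,\qquad\operatorname{cost}(f^\circ,g^\circ)\le e^{-\beta}(e^{\beta h}-1)h .$$
We have $\beta h\le u/6$ and $e^{\beta h}-1\le(1+u)^{1/6}-1\le u/6$. The cost is therefore at most $\tau e^{-\beta}u^2/36=\tau e^\beta/(36\gamma)$. Lem. 3 gives $1-A\ge h^2/4$, which is the lower bound.

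**The guarantee.** We may assume $\delta\le1/4$, since otherwise $37\delta^2>1$. For $x\in[0,1]$, concavity gives
$$\log(1+e^\beta x)\ge x\log(1+e^\beta)\ge\beta x .$$
Hence $\delta\ge\min\{1,\gamma^{-1/2}\}$, and so $1/\gamma\le\delta^2$.

Let $\phi=\phi_{1-2\delta}$. By (5), (3) and $e^{2\beta\delta}=(1+u)^2$,
$$\mathbb E\bigl[(1-s)(\phi(b)-\phi(a))^2\bigr]\le\frac{\tau e^\beta J}{(1+u)^2}\le\frac{\tau^2u^2}{2(1+u)^2}\|a\|^2\le\frac{\delta^2}2\|a\|^2 .$$
The last step uses $u/(1+u)\le\log(1+u)$.

On $[-1,1]$, the map $\phi$ moves only points below $-1/2$, and moves them by at most $2\delta$. So $0\le\phi(x)-x\le4\delta|x|$. It follows that, entrywise,
$$D^2\le2(\phi(b)-\phi(a))^2+32\delta^2(a^2+b^2).$$
Use this bound on different-class pairs. By (3), same-class pairs contribute at most $4/C\le4\delta^2\|a\|^2$ to $\|D\|^2$. In total,
$$\|D\|^2\le37\delta^2\bigl(\|a\|^2+\|b\|^2\bigr).$$
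Finally, since $\langle a,b\rangle\ge0$,
$$\mathrm{CKA}(f,g)\ge\frac{2\langle a,b\rangle}{\|a\|^2+\|b\|^2}=1-\frac{\|D\|^2}{\|a\|^2+\|b\|^2}\ge1-37\delta^2 .$$
∎
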